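\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}

\title{A sharp stability law \\ for nonlinear blind source separation in state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levin proposed to separate nonlinearly mixed sources by finding coordinates on state space in which the joint distribution of position and velocity factorizes. We determine what can be concluded when the factorization is only approximate. Let $h$ be the Hellinger distance of the outputs from independence, and let $K$ be the product of the Lipschitz constants of the demixing map and its inverse. On a closed state manifold, we prove that if $h+Kh^2$ is small, then an exact separation exists and the outputs recover its sources with mean error $O(h+Kh^2)$. The sources may have any dimension and any curvature, and no genericity or non-Gaussianity is assumed. The same bound holds for independent real sources on intervals. Both terms are optimal. Beyond the threshold $Kh^2\asymp1$ the criterion breaks down: free thermal motion on a product manifold, with an arbitrary metric, has smooth demixers with $h^2=O(1/K)$, and these can be placed near any volume-preserving scrambling of the state. For inseparable systems of this kind, the least attainable value of $h^2$ is therefore exactly of order $1/K$.
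\end{abstract}

\section*{\centering 1. INTRODUCTION}

Two voices in a room are never exactly independent, and no listener could verify it if they were. Whatever separates them, whether a brain or a machine, has to settle for outputs that are nearly independent. Blind source separation (BSS) is useful only to the extent that near independence forces near recovery.

For linear mixtures, exact independence identifies non-Gaussian sources \cite{Comon,KLR}. The normalized demixing matrices form a compact set, so an approximate version of this fact is not far away. For nonlinear mixtures, independence at a single instant identifies nothing \cite{HP}. Temporal structure restores identifiability under various nondegeneracy conditions \cite{HM,Halva,SO}, but these theorems assume exact independence, and the candidate maps now form an infinite-dimensional, noncompact set. Schell and Oberhauser \cite{SO} prove consistency over a suitably restricted class of maps. Buchholz and Sch\"olkopf \cite{BS} prove approximate recovery when the mixing is close to a local isometry.

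Levin \cite{Levin} approached the problem through the geometry of state space. He called the data separable if, in some coordinates, the phase space density of position and velocity is a product. The local covariance of the velocity defines a Riemannian metric, separability makes this metric a product, and curvature and parallel transport then reveal the factors. Local velocity statistics are also used in \cite{SC,Levin2,Ehs}. Pfau et al.\ \cite{Pfau} base an algorithm on the underlying theorem of de Rham \cite{dR}. The theory in these papers concerns exact products. In Levin's own experiment, however, the computed metric is only nearly block-diagonal. Two questions follow. If some coordinates nearly factorize the data, must the data be separable? If so, are those coordinates near the true sources?

We answer both questions. The answer depends on the residual dependence $h$ and the distortion $K$ of the demixer through the single quantity
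\[
\eta=h+Kh^2 .
\]
When $\eta$ is small, an exact separation exists and the recovery error is $O(\eta)$ (Theorems 1 and 2). When $Kh^2$ is allowed to be of order one, systems with arbitrary curvature can be made to look separable, and separable systems acquire spurious solutions far from the true one (Theorem 3).

These results differ from earlier ones in three respects. First, the constants are uniform over all bi-Lipschitz demixers, which need not be near any special class, and the dependence on $K$ is optimal. Second, Theorem 1 does not assume that sources exist. It is a quantitative form of the de Rham decomposition, and its smallness hypothesis involves no derivative of the metric. Third, the negative result concerns models that are identifiable, and so it is distinct from the non-uniqueness in \cite{HP}.

Several ideas come from elsewhere. The model for Theorem 1 is the rigidity of approximate isometries \cite{FJM,KMS}, which is also the tool used in \cite{BS}. In that theory the target metric is given, whereas here the factors and their metrics are unknown and may change with the demixer. Maps that preserve a given Euclidean splitting are studied in \cite{KMSX}. The use of Laplace eigenfunctions to detect factors, working upward through the spectrum, appears in \cite{SZW,ZMS}. Theorem 3 is related to theorems that prescribe the derivative of a map outside a small set \cite{Alberti,GGH}; we need in addition to control the image measure and to obtain the optimal distortion.

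Section 2 proves the stability bound. Section 3 gives examples that show it is sharp, and Section 4 discusses its consequences and limits. The construction behind Theorem 3 is in the Appendix.

\section*{\centering 2. THEORY}

Let the state space $M$ be a closed (compact and without boundary), connected, smooth manifold of dimension $n\ge2$. The data are summarized by a probability law on the tangent bundle,
\[
\rho(dx,dv)=\mu(dx)\,\nu_x(dv),
\]
where $\mu$ is the law of the state and $\nu_x$ is the law of the velocity at $x$. For covectors $\xi,\zeta$ at $x$, let $\Gamma(\xi,\zeta)=\Cov_{\nu_x}(\xi(v),\zeta(v))$. We assume throughout:
\begin{itemize}
\item[(A)] $\mu$ has a smooth positive density, $\Gamma$ is smooth and positive definite, and $\sup_x\int|v|^4\,\nu_x(dv)<\infty$.
\end{itemize}
Lengths on $M$ are measured with Levin's metric $g=\Gamma^{-1}$, which does not depend on the sensors. The laws $\nu_x$ need not be Gaussian or centered, and they need not have densities.

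A \emph{demixer} is a bi-Lipschitz homeomorphism $f=(f_1,f_2):M\to N_1\times N_2$, where $N_1,N_2$ are any closed Riemannian manifolds, of dimensions $n_1,n_2\ge1$. Let $P$ be the law of $(f(x),df_x(v))$ on $TN_1\times TN_2$, and let $P_1,P_2$ be its marginals. Define
\begin{equation}
K=\Lip(f)\Lip(f^{-1}),\qquad h=H(P,P_1\otimes P_2),\qquad \eta=h+Kh^2,
\end{equation}
where $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Write $\|P-Q\|$ for the total mass of $|P-Q|$, so that $H^2\le\|P-Q\|\le2H$. Both distances decrease under maps and are subadditive over products. Hence, for every product law $Q$,
\begin{equation}\label{prod}
h\le3H(P,Q),\qquad h^2\le3\|P-Q\|.
\end{equation}
The mutual information $I=D(P\,\|\,P_1\otimes P_2)$ satisfies $h^2\le I$. Thus $\eta\le\sqrt I+KI$.

A \emph{separation} is a smooth diffeomorphism $s=(s_1,s_2):M\to M_1\times M_2$ with $h=0$. It exhibits $(M,g)$ as a Riemannian product. A closed Riemannian manifold has a unique decomposition into indecomposable factors \cite{EH}, so every separation is a grouping of these finitely many intrinsic factors.

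\begin{theorem}
There are constants $c_0,C_0>0$, depending only on $\rho$, with the following property. For every demixer with $\eta\le c_0$, there are a separation $s:M\to M_1\times M_2$ with $\dim M_i=n_i$ and Borel maps $\psi_i:N_i\to M_i$ such that
\[
\int_M \operatorname{dist}\big(s_i(x),\psi_i(f_i(x))\big)\,\mu(dx)\le C_0\,(h+Kh^2),\qquad i=1,2 .
\]
\end{theorem}

When there are more than two groups of outputs, the theorem applies to each group against the remainder. The proof also covers the classical setting of real sources.

\begin{theorem}
Let $M=[0,1]^n$ and $\rho=\rho_1\otimes\dots\otimes\rho_n$, where each $\rho_j$ satisfies (A) on $[0,1]$. There are constants $c_0,C_0>0$ and smooth strictly increasing functions $\phi_1,\dots,\phi_n$, depending only on $\rho$, with the following property. Let $f$ be a bi-Lipschitz map of $M$ onto a product of $n$ intervals, and let $h$ be the Hellinger distance from $P$ to the product of its $n$ marginals. If $\eta\le c_0$, then there are a permutation $\pi$ and Borel functions $\psi_j$ such that
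\[
\int_M\big|\phi_j(x_j)-\psi_j(f_{\pi(j)}(x))\big|\,\mu(dx)\le C_0\,(h+Kh^2),\qquad j=1,\dots,n .
\]
\end{theorem}

Why should such a bound hold? On an exact product, averaging over one factor commutes with the Laplacian. We show that averaging over one \emph{output} commutes with it up to an error $O(\eta)$. The term $h$ comes from small defects spread over most of the space. The term $Kh^2$ comes from a set of measure $h^2$ on which gradients can be magnified by $K$. Approximate commutation confines the problem to finite-dimensional eigenspaces, where it can be solved by induction.

Lemmas 1--5 hold both for closed $M$ and for the box of Theorem 2. In the second case, $f$ has two groups of outputs, and $N_1,N_2$ are boxes. Constants $C$ depend only on $\rho$, and we assume $\eta\le1$. Rescale the target so that $\Lip(f)=1$ and $\Lip(f^{-1})=K$. Use $f$ to write points of $M$ as $x=(a,b)\in N_1\times N_2$. Let $m_1,m_2$ be the marginals of $\mu$, and put $m=m_1\otimes m_2$ and $r=d\mu/dm$. The measures $\mu$ and $m$ are equivalent to volume, so Lipschitz functions are differentiable almost everywhere for both. Writing $\Gamma(\xi)=\Gamma(\xi,\xi)$, and $|\xi|$ for the norm in the target metric, we have
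\begin{equation}\label{ell}
\Gamma(\xi)\le|\xi|^2\le K^2\,\Gamma(\xi).
\end{equation}

The first step is to show that the density and the metric are nearly products outside a set of measure $O(h^2)$.

\begin{lemma}
There are measurable nonnegative quadratic forms $G_i$ on $T^*N_i$ with $G_i(\xi)\le|\xi|^2$, a set $U\subset M$, and a function $e:U\to[0,\frac12]$, such that
\[
\mu(U^c)+m(U^c)\le Ch^2,\qquad \int_U e\,dm\le Ch,
\]
and such that on $U$, with $G=G_1(a)\oplus G_2(b)$,
\[
|r-1|\le e,\qquad |\Gamma(\xi)-G(\xi)|\le e\,G(\xi)\quad\text{for all }\xi .
\]
\end{lemma}

\begin{proof}
Let $Q_{1,a}$ and $Q_{2,b}$ be the conditional velocity laws of $P_1$ and $P_2$. Put $\delta(x)=H(\nu_x,Q_{1,a}\otimes Q_{2,b})$. Then
\[
h^2=\int\big[(\sqrt r-1)^2+\sqrt r\,\delta^2\big]\,dm .
\]
Let $e_0=|\sqrt r-1|+\delta$ and $U_0=\{e_0\le\tau\}$, where $\tau$ is a small constant. Off $U_0$, the integrand is at least a constant times $1+r$. On $U_0$, it is at least a constant times $e_0^2$. Therefore $\mu(U_0^c)+m(U_0^c)\le Ch^2$ and $\int_{U_0}e_0\,dm\le Ch$.

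For any laws $\nu,\nu'$ and any function $F$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mom}
\Big|\int F\,d\nu-\int F\,d\nu'\Big|\le H(\nu,\nu')\big(\|F\|_{L^2(\nu)}+\|F\|_{L^2(\nu')}\big).
\end{equation}
By (A), every linear function $\xi(v)$ has fourth moment at most $C\Gamma(\xi)^2$. Let $x=(a,b)$ and $x'=(a,b')$ lie in $U_0$, and let $\xi\in T_a^*N_1$. The laws of $\xi(v)$ at these two points are within $\delta(x)+\delta(x')$ of each other. Applying Eq.~(\ref{mom}) to $\xi(v)$ and to its square gives
\[
|\Gamma_x(\xi)-\Gamma_{x'}(\xi)|\le C\big(\delta(x)+\delta(x')\big)\big(\Gamma_x(\xi)+\Gamma_{x'}(\xi)\big).
\]
If $\tau$ is small, the two variances are within a factor of two, so the last factor is at most $3\Gamma_{x'}(\xi)$.

When the slice $\{b':(a,b')\in U_0\}$ has $m_2$-measure at least $\frac12$, let $G_1(a)$ and $\bar\delta_1(a)$ be the averages over this slice of $\Gamma|_{T^*N_1}$ and of $\delta$. Otherwise set both to zero. Define $G_2$ and $\bar\delta_2$ in the same way. Let $U$ consist of the points of $U_0$ for which both slices have measure at least $\frac12$. Markov's inequality gives $m(U_0\setminus U)\le4m(U_0^c)$, and $r\le2$ on $U_0$. Also $\int\bar\delta_i\,dm_i\le2\int_{U_0}\delta\,dm$. On $U$, the diagonal blocks of $\Gamma$ agree with $G_i$ up to relative error $C(\delta+\bar\delta_i)$.

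Finally, $\nu_x$ is within $3\delta(x)$ of the product of its own marginals. Apply Eq.~(\ref{mom}) to the product of the centered variables $\xi_1(v)$ and $\xi_2(v)$, where $\xi_i\in T^*N_i$. This gives $|\Gamma(\xi_1,\xi_2)|\le C\delta\,\Gamma(\xi_1)^{1/2}\Gamma(\xi_2)^{1/2}$. Take $e=C(e_0+\bar\delta_1+\bar\delta_2)$, which is at most $\frac12$ when $\tau$ is small enough.
\end{proof}

For functions, write $\Gamma(w,\phi)=\Gamma(dw,d\phi)$ and $\cE(w,\phi)=\int\Gamma(w,\phi)\,d\mu$. Let $\|w\|_{\Lip}=\sup|w|+\Lip(w)$, computed with $g$. The average over the second output is
\[
(T_1w)(a)=\int w(a,b)\,m_2(db),
\]
and $T_2$ is defined symmetrically. The next lemma is the central estimate.

\begin{lemma}
Let $\|w\|_{\Lip},\|\phi\|_{\Lip}\le1$. Then the following hold, as do their counterparts for $T_2$.
\begin{itemize}
\item[(a)] $|\cE(T_1w,\phi)-\cE(w,T_1\phi)|\le C\eta$.
\item[(b)] There is a set $U'$ with $\mu(M\setminus U')\le C\eta$ and
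$\int_{U'}\Gamma(T_1w-w)\,d\mu\le \cE(w,w)-\cE(T_1w,w)+C\eta$.
\item[(c)] The function $R(x,x')=w(f_1(x),f_2(x'))$ has norm at most $C$ in $W^{1,1}(M\times M)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|\cdot|_1$ be the seminorm defined by $G_1$, and let $d_a$ denote the differential in the first variable. On $U$ we have $|d_aw|_1^2\le G(dw)\le2$. By Eq.~(\ref{ell}), $|d_aw|_1\le|dw|\le K$ almost everywhere. Put $\beta(a)=m_2\{b:(a,b)\notin U\}$. Since $d(T_1w)=\int d_aw\,dm_2$,
\[
|d(T_1w)|_1\le2+K\beta(a),\qquad \int\beta\,dm_1\le Ch^2 .
\]
Let $S=\{a:K\beta(a)\le1\}$ and $U'=U\cap(S\times N_2)$. Then $\mu(M\setminus U')\le CKh^2$. The quantity $\Gamma(T_1w)^{1/2}$ is at most $K$ on $U^c$, and at most $CK\beta(a)$ on $U\setminus U'$. Hence
\[
\int_{M\setminus U'}\Gamma(T_1w)^{1/2}\,d\mu\le CKh^2 .
\]
On $U'$, both $G(d(T_1w))$ and $G(d\phi)$ are bounded by constants. By Lemma 1, replacing $\Gamma$ by $G$ and $\mu$ by $m$ there costs $O(h)$. Thus
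\[
\cE(T_1w,\phi)=\int_{U'}\Gamma(T_1w,\phi)\,d\mu+O(\eta)=\int_{U'}G_1\big(d(T_1w),d_a\phi\big)\,dm+O(\eta).
\]
On $(S\times N_2)\setminus U'$, the last integrand is at most $3K$ in absolute value, and this set has $m$-measure at most $Ch^2$. We may therefore integrate over all of $S\times N_2$. Carrying out the integration in $b$ gives
\begin{equation}\label{sym}
\cE(T_1w,\phi)=B(w,\phi)+O(\eta),\qquad B(w,\phi)=\int_SG_1\big(d(T_1w),d(T_1\phi)\big)\,dm_1 .
\end{equation}
The form $B$ is symmetric, which proves (a).

The same replacement gives $\int_{U'}\Gamma(T_1w)\,d\mu=B(w,w)+O(\eta)$. Expanding the square and using Eq.~(\ref{sym}) proves (b).

For (c), the gradient of $R$ in $x$ is bounded by a constant when both $x$ and $(f_1(x),f_2(x'))$ lie in $U$. Otherwise it is bounded by $K$. Under $\mu\otimes\mu$, the second case has probability at most $\mu(U^c)+m(U^c)\le Ch^2$. The gradient in $x'$ is treated in the same way.
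\end{proof}

Let $L\ge0$ be the self-adjoint operator on $L^2(\mu)$ associated with $\cE$, with Neumann conditions on the box. It has discrete spectrum and smooth eigenfunctions, and its kernel consists of the constants. Let $V_\lambda$ be an eigenspace, with orthogonal projection $\Pi_\lambda$. For bounded $\psi$, the equation $(L-\lambda)\phi=\psi-\Pi_\lambda\psi$ has a solution with
\begin{equation}\label{reg}
\|\phi\|_{\Lip}\le C_\lambda\|\psi\|_\infty .
\end{equation}
This is the elliptic $W^{2,p}$ estimate for $p>n$ \cite[Ch.~9]{GT}. For the box, use arclength coordinates and reflect evenly. This turns $L$ into the flat Laplacian plus a bounded drift on a torus, where the same estimate applies.

Let $E_i^f$ be conditional expectation given $f_i$ under $\mu$. Since $\|\mu-m\|\le2h$, every bounded $w$ satisfies
\begin{equation}\label{TE}
\|T_iw-E_i^fw\|_{L^1(\mu)}\le2h\|w\|_\infty .
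\end{equation}

\begin{lemma}
If $w\in V_\lambda$ has unit norm, then $\|E_i^fw-\Pi_\lambda E_i^fw\|_{L^1(\mu)}\le C_\lambda\eta$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{TE}), $T_i$ is symmetric up to $O(h)$ on bounded functions. Together with Lemma 2(a), this gives
\[
\cE(T_iw,\phi)-\lambda\langle T_iw,\phi\rangle=\cE(w,T_i\phi)-\lambda\langle w,T_i\phi\rangle+O(\eta)\|\phi\|_{\Lip}=O(\eta)\|\phi\|_{\Lip}.
\]
Choose $\phi$ as in Eq.~(\ref{reg}). The left side becomes $\langle T_iw-\Pi_\lambda T_iw,\psi\rangle$. Take the supremum over $\|\psi\|_\infty\le1$. Then use Eq.~(\ref{TE}) and the boundedness of $\Pi_\lambda$ on $L^1$.
\end{proof}

Next, consider a sequence of demixers $f^k$ with $\eta_k\to0$. Their targets may vary, and their distortions may be unbounded. The maps themselves need not converge, so we take limits of the operators $E_i^k=E_i^{f^k}$.

\begin{lemma}
Along a subsequence, $n_1$ and $n_2$ are constant, and $E_i^k$ converges strongly on $L^2(\mu)$ to the conditional expectation $E_i$ given a $\sigma$-algebra $\cA_i$. Moreover:
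\begin{itemize}
\item[(a)] $E_i$ preserves every $V_\lambda$. The $\sigma$-algebras $\cA_1,\cA_2$ are independent, and together they generate all Borel sets, up to null sets.
\item[(b)] Let $\cU_i$ be an orthonormal basis of $L^2(\cA_i)$ consisting of eigenfunctions and containing $1$. The families $(u(x),du(v))_{u\in\cU_1}$ and $(z(x),dz(v))_{z\in\cU_2}$ are independent under $\rho$. At each point, the differentials of the functions in $\cU_i$ span a space of dimension at most $n_i$.
\item[(c)] For $u\in\cU_1$ and $z\in\cU_2$ we have $\Gamma(u,z)=0$. The products $uz$ form an orthonormal basis of eigenfunctions, and the eigenvalue of $uz$ is the sum of those of $u$ and $z$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma 3 and a diagonal argument, we may assume that $E_i^kw$ converges in $L^1$ for every eigenfunction $w$, with limit in the same eigenspace. These functions are uniformly bounded, so they converge in $L^2$. Hence $E_i^k$ converges strongly. The limit is an orthogonal projection that preserves positivity and constants, so it is a conditional expectation. Since $h_k\to0$, the limits $\cA_1,\cA_2$ are independent.

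Let $w$ be smooth. By Lemma 2(c) and Rellich's theorem, a subsequence of the bounded functions $R^k$ converges in $L^2(\mu\otimes\mu)$ to some $R$. As $R^k=(E_1^k\otimes E_2^k)R^k$, the limit is $\cA_1\otimes\cA_2$-measurable. Given $\epsilon>0$, choose finitely many bounded $\cA_1$-measurable $u_j$ and bounded $\cA_2$-measurable $z_j$ with $\|R-\sum u_j\otimes z_j\|_1<\epsilon$. For large $k$,
\[
\Big\|w-\sum_j(E_1^ku_j)(E_2^kz_j)\Big\|_{L^1(m^k)}=\Big\|R^k-\sum_jE_1^ku_j\otimes E_2^kz_j\Big\|_{L^1(\mu\otimes\mu)}<\epsilon .
\]
Since $\|m^k-\mu\|\to0$, it follows that $\|w-\sum u_jz_j\|_{L^1(\mu)}\le\epsilon$. Thus $w$ is $\cA_1\vee\cA_2$-measurable, which proves (a).

Let $u\in\cU_i$ have eigenvalue $\lambda$. By Eq.~(\ref{TE}), $T_i^ku\to u$ in $L^1$. Therefore $\cE(T_i^ku,u)=\lambda\langle T_i^ku,u\rangle\to\cE(u,u)$. Lemma 2(b) now shows that $d(T_i^ku)\to du$ in measure. The pair $(T_i^ku,\,d(T_i^ku)(v))$ is a function of the position and velocity of output $i$, and it converges to $(u,du(v))$ in $\rho$-probability. Independence passes to the limit because $h_k\to0$. The bound $n_i$ on the rank also passes to the limit almost everywhere, and it then holds everywhere by continuity. This proves (b).

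The functions in $\cU_1\cup\cU_2$ determine $x$, by (a). So (b) implies that $du(v)$ and $dz(v)$ are conditionally independent given $x$. Hence $\Gamma(u,z)=0$, and $L(uz)=uLz+zLu$. By (a), the products form an orthonormal basis.
\end{proof}

It remains to obtain a linear rate. The only possible obstruction is a small rotation between eigenfunctions of the two factors that share an eigenvalue. This is the rotation that Gaussian variables permit in linear BSS, and boundedness excludes it.

\begin{lemma}
Along the subsequence of Lemma 4, $\|u-E_i^ku\|_{L^1(\mu)}=O(\eta_k)$ for each $u\in\cU_i$.
\end{lemma}

\begin{proof}
Say that a uniformly bounded sequence of functions $F_k$ \emph{follows output $i$} if $\|F_k-E_i^kF_k\|_1=O(\eta_k)$. Equivalently, $F_k$ is within $O(\eta_k)$ in $L^1$ of a uniformly bounded function of $f_i^k$. This property is preserved by bounded linear combinations, products and exponentials. If $F_k$ follows output 1 and $F_k'$ follows output 2, then $\Cov(F_k,F_k')=O(\eta_k)$. We now suppress the index $k$.

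We use induction on the eigenvalue $\lambda$, the case $\lambda=0$ being trivial. By Lemma 4(c),
\begin{equation}\label{split}
V_\lambda=V^1\oplus V^2\oplus V^{12}.
\end{equation}
Here $V^i=V_\lambda\cap L^2(\cA_i)$, and $V^{12}$ is spanned by products $u'z'$ of nonconstant members of $\cU_1$ and $\cU_2$ with smaller eigenvalues.

For $u\in V^1$, the function $F=\Pi_\lambda E_1^ku$ tends to $u$, and it follows output 1 by Lemma 3. By the induction hypothesis, $Fu'$ follows output 1 and $z'$ follows output 2. As $z'$ has mean zero, $\langle F,u'z'\rangle=O(\eta)$. We may thus discard the $V^{12}$ component of $F$. Its $V^1$ component is a linear function of $u$ that tends to the identity. Inverting this function, we obtain linear maps $\omega:V^1\to V^2$, tending to zero, such that $u+\omega u$ follows output 1, uniformly for unit $u\in V^1$. Likewise there are maps $\omega':V^2\to V^1$, tending to zero, such that $z+\omega'z$ follows output 2. It suffices to show that $\|\omega\|+\|\omega'\|=O(\eta)$. This is trivial if $V^1$ or $V^2$ is zero.

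Choose $D$ with $\|w\|_\infty\le D\|w\|_2$ on $V_\lambda$, and put $t=2D+1$. For unit vectors $u\in V^1$ and $z\in V^2$, the independence of $\cA_1$ and $\cA_2$ gives
\[
O(\eta)=\Cov\big(e^{t(u+\omega u)},\,z+\omega'z\big)=\mathbb E[e^{tu}]\,\mathbb E[e^{t\omega u}z]+\mathbb E[e^{tu}\omega'z]\,\mathbb E[e^{t\omega u}].
\]
We have $\mathbb E[e^{tu}]\ge1$ and $|\mathbb E[e^{tu}\omega'z]|\le D\|\omega'\|\,\mathbb E[e^{tu}]$. For large $k$, also $\mathbb E[e^{t\omega u}]\le2$. Finally, $\mathbb E[e^{t\omega u}z]=t\langle\omega u,z\rangle+O(\|\omega\|^2)$. Dividing by $\mathbb E[e^{tu}]$ and maximizing over $u$ and $z$ yields
\[
t\|\omega\|\le2D\|\omega'\|+O(\eta+\|\omega\|^2).
\]
Add the same inequality with $\omega$ and $\omega'$ exchanged. Since $t-2D=1$ and both maps tend to zero, we get $\|\omega\|+\|\omega'\|=O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
If the theorem is false, then for each $k$ there is a demixer with $\eta_k\le1/k$ for which the conclusion fails with $C_0=k$. Pass to the subsequence of Lemma 4.

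The span of the eigenfunctions is dense in $C^1(M)$, so finitely many of them embed $M$ in a Euclidean space. By Lemma 4(c), there are then finite lists $s_1\subset\cU_1$ and $s_2\subset\cU_2$ such that $s=(s_1,s_2)$ is an embedding. At each point, the components of $ds_1$ and $ds_2$ together span the cotangent space. Their ranks are at most $n_1$ and $n_2$, and $n_1+n_2=n$. So the ranks equal $n_1$ and $n_2$ everywhere.

Put $M_i=s_i(M)$. Since $s_1$ and $s_2$ are independent and $\mu$ has full support, $s(M)=M_1\times M_2$. A fibre of $s_2$ is a closed submanifold of dimension $n_1$, by the constant rank theorem, and $s_1$ embeds it onto $M_1$. Thus $M_1$ is a submanifold of dimension $n_1$, and likewise $M_2$ is one of dimension $n_2$. The bijective immersion $s:M\to M_1\times M_2$ is therefore a diffeomorphism. By Lemma 4(b), it is a separation.

By Lemma 5, $\|s_i-E_i^ks_i\|_1=O(\eta_k)$. The vector $E_i^ks_i$ is a function of $f_i^k$. Let $\psi_i$ be a Borel choice of a point of $M_i$ nearest to it. This at most doubles the error, and Euclidean and intrinsic distances on $M_i$ are comparable. So the conclusion holds along the subsequence with a fixed constant, which is a contradiction.
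\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $\lambda_j$ be the first positive Neumann eigenvalue of source $j$, and let $\phi_j$ be its eigenfunction. By Sturm--Liouville theory, $\lambda_j$ is simple and we can take $\phi_j'>0$ on $(0,1)$. The eigenspaces of $L$ are spanned by products of eigenfunctions of the individual sources.

We claim that, in the situation of Lemma 4, each $\phi_j$ is measurable with respect to $\cA_1$ or $\cA_2$. Fix $\lambda>0$, and assume the claim for the sources with $\lambda_j<\lambda$. Let $\mathcal F$ be the $\sigma$-algebra that these sources generate. Then $E_1$ and $E_2$ preserve $L^2(\mathcal F)$. Every eigenfunction with eigenvalue below $\lambda$ is $\mathcal F$-measurable, so $V^{12}\subset L^2(\mathcal F)$ in Eq.~(\ref{split}).

The orthogonal complement of $V_\lambda\cap L^2(\mathcal F)$ in $V_\lambda$ is $W=\operatorname{span}\{\phi_j:\lambda_j=\lambda\}$. It follows that $E_1$ and $E_2$ preserve $W$, and that $\phi_j=E_1\phi_j+E_2\phi_j$ for $\phi_j\in W$. The two summands are independent linear forms in independent, bounded, nonconstant variables. By the Darmois--Skitovich theorem \cite{KLR}, a variable that occurs in both forms would be Gaussian. So they have no variable in common, and one of them vanishes. This proves the claim.

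By the rank bound in Lemma 4(b), exactly $n_i$ of the $\phi_j$ are $\cA_i$-measurable. Lemma 5 and the argument by contradiction used for Theorem 1 now give constants $c,C$ with the following property. If a demixer with two groups of outputs has $\eta\le c$, then $n_i$ of the sources satisfy $\|\phi_j-E_i^f\phi_j\|_1\le C\eta$.

Apply this to each single output against the remaining ones. By Eq.~(\ref{prod}), the relevant Hellinger distance is at most $3h$. So each output recovers one source within $O(\eta)$. If two outputs recovered the same $\phi_j$, its variance would be $O(\eta)$. That is impossible when $c_0$ is small.
\end{proof}

\section*{\centering 3. EXAMPLES}

We first show that neither term of the bound can be improved. Let $M=(\mathbb R/\mathbb Z)^2$, with uniform position and with independent velocity components of unit variance whose laws do not depend on position. The only separation is the pair of coordinates, up to order and reparametrization.

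Take Gaussian velocities and $f(x)=(x_1+\sigma\sin2\pi x_2,\;x_2)$, with $\sigma$ small. Then $K\le C$ and $h^2\le I\le C\sigma^2$. Given the first output, $x_2$ is still uniform, so every estimate of $x_1$ from that output has mean error at least $c\sigma$. The term $h$ is therefore needed.

Now allow any velocity laws with finite fourth moments, and let $0<\theta\le\sigma\le\frac14$. Choose two opposite arcs of length $\theta$ on the $x_2$ circle. Let $\varphi$ be continuous, linear on these arcs, and equal to $0$ and to $1$ on the two complementary arcs. Let $\chi$ be a piecewise linear homeomorphism of the circle that stretches each short arc to length $\sigma$ and has constant slope elsewhere. Put
\[
f(x)=\big(x_1+\sigma\varphi(x_2),\;\chi(x_2)\big).
\]
Over the short arcs,
\[
df=\begin{pmatrix}1&\pm\sigma/\theta\\0&\sigma/\theta\end{pmatrix},\qquad (df)^{-1}=\begin{pmatrix}1&\mp1\\0&\theta/\sigma\end{pmatrix},
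\]
so $K\le C\sigma/\theta$. The first output is uniform and independent of the second source. Outside the short arcs, its velocity is $v_1$. Hence $P$ is within $4\theta$ of a product law, and $h^2\le12\theta$. Given that the first output equals $y$, the source $x_1$ equals each of $y$ and $y-\sigma$ with probability at least $\frac14$. So the mean error is at least $\sigma/4\ge cKh^2$. Since $\theta$ and $\sigma/\theta$ can be varied independently, the term $Kh^2$ is needed throughout its range.

In this example the demixer slides one part of the state space past another, along a crack that the data rarely visit. Many cracks can do far more. Consider the thermal systems of \cite[Section 3]{Levin}: a mechanical system with a smooth mass metric and a smooth potential, in Maxwell--Boltzmann equilibrium. Here $\nu_x$ is a centered Gaussian, $g$ is the mass metric divided by the temperature, and $\mu$ is the volume of $g$ weighted by the Boltzmann factor. We call the motion \emph{free} if the potential is constant.

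\begin{theorem}
Let $\rho$ be a thermal system on a closed manifold $M$ that is diffeomorphic to $N_1\times N_2$. The metric $g$ is arbitrary.
\begin{itemize}
\item[(a)] Let $F:M\to N_1\times N_2$ be a smooth diffeomorphism that carries both $\mu$ and the volume of $g$ to product measures. There is a constant $C$ such that, for every $\theta\in(0,\frac12]$, there are smooth demixers $f$, arbitrarily close to $F$ in the uniform distance, with
\[
\Lip(f)\le C/\theta,\qquad \Lip(f^{-1})\le C,\qquad h^2\le C\theta,\qquad I\le C\theta\log(1/\theta).
\]
\item[(b)] For every potential, the infimum of $h$ over smooth demixers onto $N_1\times N_2$ is zero.
\end{itemize}
\end{theorem}

The proof is in the Appendix. For free motion, the two conditions on $F$ coincide. Such an $F$ exists by Moser's theorem, which states that smooth positive densities of equal mass on a closed connected manifold differ by a diffeomorphism \cite{Moser}. It can then be composed with any volume-preserving diffeomorphism of $M$. For instance, take free particles on a sphere and on a circle, a closed version of Levin's numerical experiment. This system has a unique separation. Nevertheless, demixers with arbitrarily small mutual information lie next to every volume-preserving scrambling of the two particles.

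For inseparable systems, Theorems 1 and 3 meet.

\begin{corollary}
Consider free thermal motion on $N_1\times N_2$, with a metric that is not a Riemannian product of factors of dimensions $n_1$ and $n_2$ in any coordinates. For all large $\kappa$,
\[
\frac c\kappa\le\inf_{K(f)\le\kappa}h(f)^2\le\frac C\kappa,\qquad
\frac c\kappa\le\inf_{K(f)\le\kappa}I(f)\le\frac{C\log\kappa}\kappa ,
\]
where the infima are over demixers onto $N_1\times N_2$.
\end{corollary}

\begin{proof}
By Theorem 1, every such demixer has $h+Kh^2>c_0$. Hence $I\ge h^2\ge\min(c_0^2/4,\,c_0/2\kappa)$. The upper bounds follow from Theorem 3(a), with $\theta$ proportional to $1/\kappa$.
\end{proof}

\section*{\centering 4. DISCUSSION}

Levin argued that separability is an intrinsic property of the evolving stimulus and that curvature detects it. The results above say how much of this survives approximation. Curvature alone places no lower bound on the dependence of the outputs. It does place a lower bound on the product of dependence and distortion. Below that threshold, approximate separations are close to exact ones, at an optimal rate. In particular, a small phase space mutual information is not by itself evidence of separation. It becomes evidence when it is small compared with $1/K$. Controlling only the decoder $f^{-1}$ does not suffice, since the decoders in Theorem 3(a) have bounded Lipschitz constants.

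The bound also tolerates errors in the model. Suppose the observed law is within Hellinger distance $\epsilon$ of a law $\rho$ to which Theorem 1 or 2 applies, perhaps because the sources interact weakly. The triangle inequality changes $h$ by at most a fixed multiple of $\epsilon$. The recovery error under $\rho$ is then $O(h+\epsilon+K(h+\epsilon)^2)$, with $h$ computed from the observed law. If only the state density and the local covariance are available, as for a diffusion, one can apply Theorem 1 to the Gaussian phase space law that they define. It then becomes a stability theorem for product decompositions of weighted Riemannian manifolds.

Several limitations remain. The constants $c_0$ and $C_0$ come from a compactness argument, so we do not know how they depend on the dimension or the geometry. The results concern distributions, and they do not address the estimation of $h$ from a finite record. State spaces with boundary are treated only in the case of Theorem 2. Noncompact spaces are not treated, and there the rotations of identical harmonic oscillators would have to be taken into account. Finally, the law for $h^2$ is sharp up to constants, but a logarithmic gap remains in the law for mutual information.

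\section*{\centering APPENDIX: CONSTRUCTION OF SPURIOUS DEMIXERS}

We prove Theorem 3(a) by cutting the state space into small tiles. Each tile is shrunk to an island, given a standard shape, and moved to a point of a product grid. Almost all of the probability travels with the islands. It suffices to treat small $\theta$. Constants may depend on $\rho$, $F$ and the target metrics, but not on $\theta$ or on the mesh sizes.

\emph{The comparison law.} Use $F$ to identify $M$ with $N_1\times N_2$, so that $\mu=m_1\otimes m_2$. Choose metrics $g_i$ on $N_i$ whose product has the same volume density as $g$. Let $\rho_i'$ have position law $m_i$ and centered Gaussian velocities with covariance $g_i^{-1}$. In a product chart, the velocity covariance matrices $\Sigma$ of $\rho$ and $\Sigma'$ of $\rho_1'\otimes\rho_2'$ have equal determinants. Thus
\[
A=\Sigma'^{1/2}\Sigma^{-1/2}\quad\text{satisfies}\quad A\Sigma A^{\top}=\Sigma',\qquad \det A=1 .
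\]

Fix finitely many charts on $N_i$ in which $m_i$ is Lebesgue measure, together with compact subsets of them whose interiors cover $N_i$. Within these subsets, choose disjoint closed coordinate cubes of a common small side $\ell$, of total mass at least $1-\theta$. Call the product of a cube in $N_1$ and a cube in $N_2$ a \emph{block}. Take $\ell$ so small that $\Sigma$ and $\Sigma'$ are constant on each block up to relative error $\theta$. The map $f$ will preserve each block and be the identity elsewhere. It is thus uniformly close to $F$ when $\ell$ is small.

Divide each cube into cells of side $\ell/J$, where $J\ge1/\theta$ is an integer. Let $\gamma_0>0$ be a small constant, chosen below. Consider the map of $N_i$ that contracts each cell by the factor $\gamma_0$ about its center and fixes the points outside the cubes. Let $Q_i$ be the image of $\rho_i'$ under this map and its differential. Our comparison law is the product $Q=Q_1\otimes Q_2$.

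\emph{Matching tiles with cells.} Work in one block. Rescale it so that the cells are unit cubes centered on $\mathbb Z^n$; this does not change Lipschitz constants. Freeze $A$ at the center of the block. All the matrices so obtained lie in a fixed compact set. Consider the \emph{tiles} $p+A^{-1}[-\frac12,\frac12]^n$, for $p\in A^{-1}\mathbb Z^n$.

Tiles and cells both have unit volume. Hence any $k$ tiles overlap at least $k$ cells, and conversely. Hall's marriage theorem for locally finite graphs gives a bijection $\tau:A^{-1}\mathbb Z^n\to\mathbb Z^n$ with $|\tau(p)-p|\le R$. (That lattices of equal density can be matched in this way is known; see \cite{DO}.) Here $R\ge2$ is a constant that also bounds the diameter of a tile. Keep only those $p$ in the block that are at least $20R$ from its boundary. Their tiles fill a fraction $1-O(\theta)$ of the block. We define $f$ as the composition of three diffeomorphisms.

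\emph{Step 1: shrinking.} Choose an even integer $q$ so large that $Z=\{z:\|z\|_q\le(1-\theta)/2\}$ has volume at least $1-2n\theta$. Let $\gamma$ be a smooth nondecreasing function that equals $\gamma_0$ up to $(1-\theta)/2$, equals $1$ beyond $\frac12-\frac\theta4$, and has $\gamma'\le C/\theta$. The map $z\mapsto\gamma(\|z\|_q)z$ is a diffeomorphism of the unit cube and is the identity near its boundary. With $\zeta=\nabla\|z\|_q$, its differential and the inverse are
\[
\gamma\,\mathrm{Id}+\gamma'\,z\zeta^{\top},\qquad \frac1\gamma\Big(\mathrm{Id}-\frac{\gamma'\,z\zeta^{\top}}{\gamma+\gamma'\|z\|_q}\Big).
\]
Since $|\zeta|\le1$ and $|z|\le\sqrt n\,\|z\|_q$, their norms are at most $C/\theta$ and $(1+\sqrt n)/\gamma_0$. Apply this map in every kept tile, in the coordinate $z=A(x-p)$.

\emph{Step 2: straightening.} Write $A=e^{Y_1}e^{Y_2}$, with $Y_1=\frac12\log\Sigma'$ and $Y_2=-\frac12\log\Sigma$. Cut off the vector fields $Y_j(x-p)$ to a ball of fixed radius inside the tile, and compose their time-one flows. The result has bounded distortion, and it sends $p+y$ to $p+Ay$ for $y$ in a smaller ball of fixed radius.

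\emph{Step 3: transport.} The kept points are at least $d_0$ apart, for a constant $d_0\le1$. First move each of them by at most $d_0/4$, so that it lies at least $d_0/4$ from $\mathbb Z^n$. The new positions and the destinations $\tau(p)$ are then all at least $d_0/4$ apart.

Color the points with a bounded number of colors, so that points of the same color are more than $10R$ apart. Move the colors one after another. Each point follows the straight segment to its destination, with detours along the disjoint spheres of radius $d_0/10$ around the other positions and destinations. Such detours exist because $n\ge2$. We obtain trajectories $p(t)$ of bounded speed and bounded total duration, which always stay at least $d_0/10$ apart.

Let $\chi_0$ be a smooth cutoff that equals $1$ on the ball of radius $d_0/50$ and is supported in the ball of radius $d_0/25$. The vector field $\sum_p\chi_0(x-p(t))\,\dot p(t)$ is supported inside the block, and its Lipschitz constant is bounded. Its flow therefore has bounded distortion. It translates the ball of radius $d_0/50$ around each $p$ to the ball around $\tau(p)$.

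\emph{The estimates.} The radii in Steps 2 and 3 do not depend on $\gamma_0$. Fix $\gamma_0$ so small that the islands from Step 1 fit inside these balls. The composition is a smooth diffeomorphism with $\Lip(f)\le C/\theta$ and $\Lip(f^{-1})\le C$, and
\[
f(p+A^{-1}z)=\tau(p)+\gamma_0z\qquad(z\in Z).
\]
On the islands $\tau(p)+\gamma_0Z$, the laws $P$ and $Q$ have the same position density, because $\det A=1$. These islands carry mass $1-O(\theta)$. On them, the velocities are centered Gaussians with covariances $\gamma_0^2A\Sigma A^\top$ and $\gamma_0^2\Sigma'$, which agree up to relative error $O(\theta)$. Hence $\|P-Q\|\le C\theta$, and Eq.~(\ref{prod}) gives $h^2\le C\theta$.

For the mutual information, use $I\le D(P\,\|\,\tilde Q)$, which holds for every product law $\tilde Q$. Take $\tilde Q_i=(1-\theta)Q_i+\theta Q_i^*$, where $Q_i^*$ has density proportional to $(1+|v|)^{-n_i-1}$ on $TN_i$. The islands contribute at most $C\theta$ to the divergence. The remaining positions have mass $O(\theta)$. There the density of $P$ is bounded, because $\Lip(f^{-1})\le C$. The density of $\tilde Q$ is at least $c\theta^2(1+|v|/\theta)^{-n-2}$, where $v$ is the velocity before $df$ is applied. So these positions contribute at most $C\theta\log(1/\theta)$. This proves (a).

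\emph{Proof of (b).} Cover all but $\theta$ of the mass by disjoint coordinate cubes, on each of which $\Sigma$ and the density of $\mu$ are constant up to relative error $\theta$. Fill each cube, up to a fraction $\theta$, with disjoint closed translates of $\sigma\Sigma^{1/2}[0,1]^n$. Here $\Sigma$ is frozen in each cube, and the same small $\sigma$ is used for all of them. In one product chart of $N_1\times N_2$, choose disjoint closed cubes $D_j\times D$ of equal size, one for each parallelepiped. The factor $D\subset N_2$ is common to all.

The disc theorem \cite[Ch.~8]{Hirsch} states that, in a connected manifold of dimension at least two, any two smooth embeddings of a finite disjoint union of closed discs differ by a diffeomorphism, provided their orientations agree when the manifold is orientable. Apply it to slight enlargements of the parallelepipeds. We obtain a diffeomorphism that maps the $j$th parallelepiped affinely onto $D_j\times D$. Its linear part there is a common multiple of $\Sigma^{-1/2}$, followed by a coordinate reflection if orientation requires one.

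The law $P$ is then within $O(\theta)$ of a law whose position is distributed as $\big(\sum_jc_j\operatorname{Unif}(D_j)\big)\otimes\operatorname{Unif}(D)$ and whose velocity is an independent isotropic Gaussian. This is a product law. Hence $h^2=O(\theta)$, and $\theta$ is arbitrary. \qed

\end{document}
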